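# Exact Mean-Semideviation Frontiers of Sampled Stochastic Integer Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage mixed-integer mean-semideviation problems whose $J$ right-hand sides are drawn independently from smooth, positive, rapidly decaying densities. The matrices, the nonnegative recourse costs and the bounded first-stage set are fixed, and first-stage cost vectors have norm at most $J$. Let $\varepsilon>0$. With high probability, after $O(J^{1+\varepsilon})$ arithmetic operations of preprocessing, every problem over the sample can be solved exactly in $O(J^\varepsilon)$ operations, whatever its first-stage cost and its risk weight in $[0,1]$. Optimal solutions for all weights together take $O(J^{1+\varepsilon})$ expected operations. The whole frontier of mean against mean plus semideviation, unsupported points included, takes $O(J^{2+\varepsilon})$. The algorithms are correct on every input. The constants depend on the dimensions, but the exponents do not.

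**Key Words.** Stochastic integer programming, semideviation, efficient frontier, average-case complexity.

**AMS subject classifications.** 90C15, 90C11, 90C29, 68Q25.

## 1 Introduction

We consider the two-stage mixed-integer mean-risk problem

$$\min\{Q_{\mathbb E}(x)+\alpha Q_{\mathcal D}(x):x\in X\},\qquad 0\le\alpha\le1, \tag{1}$$

with equally likely scenarios $z_1,\dots,z_J\in\mathbb R^s$. The mean and the semideviation of the cost are

$$Q_{\mathbb E}(x):=c^\top x+\frac1J\sum_{j}\Phi(z_j-Tx),\qquad Q_{\mathcal D}(x):=\frac1J\sum_j\big(c^\top x+\Phi(z_j-Tx)-Q_{\mathbb E}(x)\big)_+,$$

where

$$\Phi(t):=\min\{q^\top y+q'^\top y':Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}.$$

The data $T,W,W',q,q',X$ are fixed, and $W,W',q,q'$ are rational. The nonempty set $X\subset\mathbb R^m$ is a bounded polyhedron in which some variables may be restricted to integers. The input consists of $c$ and the scenarios. We use three assumptions.

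(A1) (complete recourse) $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$.

(A2) (nonnegative recourse costs) $q\ge0$ and $q'\ge0$.

(A3) (smooth sampling) The $z_j$ are independent with $C^\infty$ densities $g_j$. Uniformly in $j$ and $J$, each function $(1+\|z\|)^p|\partial^\beta g_j(z)|$ is bounded, and $g_j$ is bounded away from zero on each compact set.

Assumption (A3) holds for samples from a nondegenerate normal distribution or a finite mixture of these. It also holds for arbitrary points of a fixed bounded set, perturbed by independent normal noise with a fixed nonsingular covariance.

Märkert and Schultz [19] studied (1), together with the central deviation and the expected excess of a target. The central deviation equals $2Q_{\mathcal D}$, so it is covered here as well. The range of $\alpha$ makes (1) consistent with second degree stochastic dominance [20]. In [19] the model is shown to be stable under perturbations of a distribution that has a density, and it is solved by branch-and-bound for one weight at a time. The obstacle met there is that the mean inside $Q_{\mathcal D}$ couples all scenarios, so that dual decomposition [9] no longer separates them.

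A decision maker usually wants the whole trade-off between mean and risk. Call $x\in X$ *efficient* if no other decision is at least as good for all $\alpha\in[0,1]$ and better for some $\alpha$. Equivalently, $x$ is Pareto minimal for $(Q_{\mathbb E},Q_{\mathbb E}+Q_{\mathcal D})$. The corresponding pairs of values form the *efficient frontier*. As the problem is nonconvex, some efficient decisions may be unsupported, that is, optimal in (1) for no weight. To reach them we use a Tchebycheff-type scalarization (cf. [7]) with a threshold $\tau\ge0$:

$$P(c,\alpha,\tau)\qquad \min\{Q(x):x\in X\},\qquad Q:=Q_{\mathbb E}+\alpha(Q_{\mathcal D}-\tau)_+ .$$

For $\tau=0$ this is (1).

An *operation* is an arithmetic operation or a comparison of real numbers. An event holds *with high probability* (w.h.p.) if it fails with probability $O(J^{-p})$ for every $p$. Constants may depend on the fixed data, on $\varepsilon$ and on the bounds in (A3). The algorithms do not know the densities.

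**Theorem 1.1** *Assume (A1), (A2), and let $\varepsilon>0$. There is a deterministic algorithm that preprocesses the scenarios and then returns an optimal solution of any given problem $P(c,\alpha,\tau)$. Under (A3), the following holds w.h.p.: preprocessing takes $O(J^{1+\varepsilon})$ operations, and every problem with $\|c\|\le J$, $0\le\alpha\le1$, $0\le\tau\le J$ is solved in $O(J^\varepsilon)$ operations.*

In particular, the objective may be chosen after the sample has been inspected.

**Theorem 1.2** *Assume (A1), (A2), and let $\varepsilon>0$. There are deterministic algorithms that compute, on every input,*

*(i) the optimal value of (1) as a piecewise linear function of $\alpha\in[0,1]$, with an optimal solution for each piece;*

*(ii) the efficient frontier, as a finite union of points and segments.*

*Under (A3) and for $\|c\|\le J$, the expected number of operations, preprocessing included, is $O(J^{1+\varepsilon})$ for (i) and $O(J^{2+\varepsilon})$ for (ii). If $q'=0$, it is $O(J^{1+\varepsilon})$ for (ii) as well.*

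Earlier exact methods for continuous first-stage variables include enumeration [24] and finite branch-and-bound [1]. For risk-neutral problems with bounded blocks, Brand et al. [8] obtain a polynomial bound whose exponent is the number of first-stage variables. They also prove W[1]-hardness when right-hand sides are fractional. Some assumption on the scenarios is therefore needed; see Remark 4.4. The recent fixed-parameter algorithms for two-stage and 4-block programs [15, 16, 18] concern purely integer variables. Dey, Molinaro and Xu [12] analyze dual decomposition on random binary packing problems. Parametric methods trace mean-risk frontiers of linear portfolio models [23]. We know of no earlier exact bound for (1) whose exponent is independent of the dimensions, even for a single weight.

Our proof has two parts. Section 3 shows that sampling noise confines the near-optimal decisions to few small boxes, at every scale and without a growth or uniqueness condition. Related ideas are the winner gap of Beier and Vöcking [5] and the count of near-optimal points of Brownian motion by Grill, Valko and Munos [13]. Section 4 constructs valid bounds that are as accurate as this noise. They decompose the sample by scale, using Alpert's multiwavelets [2], and the coupling mean enters them as a single additional variable.

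## 2 Prerequisites

Throughout, (A1) and (A2) hold and $\delta\in(0,1/4)$ is fixed. We assume that $J$ is large, since bounded $J$ can be handled by enumeration. The letter $C$ denotes varying constants. Constants hidden in exponents, as in $J^{O(\delta)}$, depend on the fixed data but not on $\delta$. Put $K:=W'(\mathbb R_+^{m'})$.

**Proposition 2.1**

*(i) $\Phi$ is nonnegative, subadditive and lower semicontinuous, $\Phi(0)=0$, and $|\Phi(t)-\Phi(t')|\le C(\|t-t'\|+1)$.*

*(ii) $K$ has interior points, and $\Phi(t+d)\to\Phi(t)$ as $d\to0$ in $K$.*

*(iii) There are a positive integer $N$ and a finite set $\mathcal A\subset\mathbb Z^s\setminus\{0\}$ containing the unit vectors with the following property. On each open cell cut out by the hyperplanes $a^\top t\in\mathbb Z$, $a\in\mathcal A$, we have $N\Phi(t)=a_0^\top t+n$ for some $a_0\in\mathcal A\cup\{0\}$ and $n\in\mathbb Z$.*

**Proof:** Lower semicontinuity and the estimate in (i) are classical; see [19, Proposition 2.1]. The rest of (i) follows from the definition.

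By (A1), countably many translates of $K$ cover $\mathbb R^s$, so $K$ has interior points. On $K$, the value function of the continuous variables is $\Phi_0(t)=\max_{\pi\in V}\pi^\top t$, where $V$ is the vertex set of $\{\pi:W'^\top\pi\le q'\}$. Now (ii) follows from $\Phi(t+d)\le\Phi(t)+\Phi_0(d)$ and lower semicontinuity.

For (iii), describe $K$ by finitely many rational inequalities $\kappa^\top t\ge0$. Choose $N$ so that $Nq$ and all $N\pi$, $N\kappa$, $NW^\top\pi$, $NW^\top\kappa$ are integral. Let $\mathcal A$ consist of the unit vectors and the nonzero vectors $N\kappa$, $N\pi$, $N(\pi-\pi')$. On a cell, the set of integer vectors $y$ with $t-Wy\in K$ is constant. So is the order of the functions $q^\top y+\pi^\top(t-Wy)$. Hence one of these functions equals $\Phi$ on the entire cell. $\square$

An $(s-1)$-dimensional face between two cells is a *jump facet* if the two affine pieces of $\Phi$ differ somewhere on it. It is a *kink facet* if the pieces are distinct but agree on it.

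The directions along which $\Phi$ is constant are those orthogonal to all gradients of pieces and all normals of jump facets. They form a rational subspace. Let $L$ be a rational matrix of full row rank with this kernel. Replacing $(T,W,W',z_j)$ by $(LT,LW,LW',Lz_j)$ changes neither the problem nor the validity of (A1)-(A3). We exclude the trivial case $\Phi\equiv0$. By a suitable choice of $L$ we may then assume:

- $\Phi$ is constant along no direction;
- the normals of jump facets span $\mathbb R^{s_0}\times\{0\}$ for some $0\le s_0\le s$.

Put $\mathcal A_0:=\mathcal A\cap(\mathbb R^{s_0}\times\{0\})$. Pieces agree across all facets with other normals. Together with Proposition 2.1(ii), this gives:

$$\Phi\text{ is Lipschitz on each open convex set that meets no hyperplane }a^\top t\in\mathbb Z,\ a\in\mathcal A_0. \tag{2}$$

**Lemma 2.2** *Let $\theta>0$. The normals of the jump facets, together with those of the kink facets on which $\Phi\not\equiv\theta$, span $\mathbb R^s$. In particular, $s_0=s$ if $q'=0$.*

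**Proof:** Suppose $d\ne0$ is orthogonal to all these normals. On almost every line $t+\mathbb Rd$, the function $\Phi$ is continuous and piecewise affine, and it has the value $\theta$ at each breakpoint. Being nonnegative, it is either constant on the line or at least $\theta$ throughout.

Choose such points $t$ in $K$, tending to $0$. Then $\Phi(t)\to0$, so the first alternative eventually applies. Lower semicontinuity gives $\Phi=0$ on $\mathbb Rd$. By subadditivity $\Phi$ is constant along $d$, a contradiction.

If $q'=0$, all pieces are constant and there are no kink facets. $\square$

Let $\Gamma$ be the closed unit neighborhood of $TX$. For $\chi\in\Gamma$ and $\theta\ge0$ put

$$\varphi_j(\chi):=\Phi(z_j-\chi),\qquad R(\chi,\theta):=\frac1J\sum_j(\varphi_j(\chi)-\theta)_+,$$

$$M(\chi):=R(\chi,0),\qquad D(\chi):=R(\chi,M(\chi)).$$

Then $Q_{\mathbb E}(x)=c^\top x+M(Tx)$ and $Q_{\mathcal D}(x)=D(Tx)$. Both $M$ and $M+D=\frac1J\sum_j\max\{\varphi_j,M\}$ are nondecreasing in each $\varphi_j$. Hence so is $Q$. It follows that $Q$ is lower semicontinuous and attains its minimum.

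We write $\chi=(u,v)$ with $u\in\mathbb R^{s_0}$, and we put $Z:=1+\max_j\|z_j\|+\max_{\chi\in\Gamma}\|\chi\|$. The hyperplanes $a^\top(z_j-\chi)\in\mathbb Z$, $a\in\mathcal A$, are called *scenario hyperplanes*.

The next lemma expresses $R$ through weighted empirical distribution functions

$$G_{A,f}(t):=\frac1J\sum_jf(z_j)\,\mathbf 1[Az_j>t],$$

where the inequality is componentwise. A *strip* is an interval $[n/N',(n+1)/N']$ with $n\in\mathbb Z_+$.

**Lemma 2.3** *There are a positive integer $N'$ and a fixed finite set of matrices with linearly independent rows such that, for $\chi\in\Gamma$ and $\theta$ in a given strip,*

$$R(\chi,\theta)=\sum_i\iota_i\Big(G_{A_i,f_i}(t_i)+(\ell_i(-\chi)-\theta)\,G_{A_i,1}(t_i)\Big),\qquad \nabla R(\chi,\theta)=-\sum_i\iota_i\,(\nabla\ell_i,1)\,G_{A_i,1}(t_i), \tag{3}$$

*outside finitely many hyperplanes with normals from a fixed finite set. Here $\iota_i=\pm1$, the matrix $A_i$ belongs to the given set, $\ell_i$ is an affine piece of $\Phi$ with linear part $f_i$, and*

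$$t_i=A_i(\chi+p_i+\theta p_i'),\qquad \|p_i\|\le CZ,\quad\|p_i'\|\le C.$$

*The sums have $O(Z^s)$ terms and are empty for $\theta>CZ$. The terms for all strips can be computed in $Z^{O(1)}$ operations.*

**Proof:** The ball of radius $Z$ meets $O(Z^s)$ cells. For each such cell $S$, its piece $\ell$ is found by solving $s+1$ mixed-integer programs in fixed dimension [17]. Choose $N'$ so that the values of all pieces at the vertices of their cells lie in $\mathbb Z/N'$.

For $\theta$ inside a strip, the polytope $\operatorname{cl}S\cap\{\ell\ge\theta\}$ is either empty or has a constant normal fan. Its vertices have the form $p+\theta p'$, with the stated bounds. The Brianchon-Gram identity [4] says that the indicator of a polytope is the sum, over its nonempty faces $F$, of $(-1)^{\dim F}$ times the indicator of the tangent cone at $F$.

Up to translation only finitely many tangent cones occur, because all facet normals lie in $\pm\mathcal A$. Triangulate each modulo its lineality space. Off the walls, the indicator of the polytope becomes a signed sum of boundedly many functions $\mathbf 1[A(t-p-\theta p')>0]$, where $A$ may have no rows.

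Multiply by $\ell(t)-\theta$, substitute $t=z_j-\chi$, and sum over cells and scenarios. This gives the first formula. The second follows by differentiating off the walls. $\square$

Only finitely many functions $G_{A,f}$ occur in (3), and $\|t_i\|\le CZ$.

We need two standard consequences of (A3). The first concerns the location of the scenarios. W.h.p. we have $Z\le J^\delta$, and

$$\#\{j:a^\top z_j\in I+\mathbb Z\}\le Jh\log^2J \tag{4}$$

for all intervals $I$ of length $h\in[1/J,1]$ and all $a$ that belong to $\mathcal A$ or are rows of the matrices in Lemma 2.3. The bound on $Z$ holds because all moments are uniformly bounded. For (4), note that $a^\top z_j$ modulo $1$ has a bounded density, and apply the Chernoff bound to a grid of intervals. We call a sample with these two properties *regular*.

If $n(B)$ counts, with multiplicity, the scenario hyperplanes meeting the closure of a convex set $B\subset\Gamma$, then Proposition 2.1 gives

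$$\sup_BM-\inf_BM\le C\big(\operatorname{diam}B+n(B)/J\big). \tag{5}$$

For regular samples and $1/J\le\operatorname{diam}B\le1$, the right-hand side is $O(\operatorname{diam}B\cdot\log^2J)$.

The second consequence comes from Rosenthal's inequality [21]. For independent centered variables and $p\ge2$ it states that $\mathbb E|\sum Y_j|^p\le C_p\big((\sum\mathbb EY_j^2)^{p/2}+\sum\mathbb E|Y_j|^p\big)$. So if the $Y_j$ are independent, $h\ge1/J$, and $\mathbb E|Y_j|^p\le C_ph$ for all $p\ge2$, then

$$\Big|\frac1J\sum_j(Y_j-\mathbb EY_j)\Big|\le J^\delta\sqrt{h/J}\quad\text{w.h.p.} \tag{6}$$

All our high-probability bounds are uniform in their parameters. We may therefore intersect polynomially many such events.

## 3 Structural Properties

In this section (A3) holds. Since $\Phi$ is positive on an open set, the values $\mathbb EM(\chi)$, $\chi\in\Gamma$, lie in a fixed interval $[\theta_-,\theta_+]$ with $\theta_->0$.

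Let $\Omega\subset\Gamma$ be a cube of side $J^{-\delta}$ with center $\chi_0$. Put $\theta_0:=\mathbb EM(\chi_0)$ and $X_\Omega:=\{x\in X:Tx\in\Omega\}$.

A *test point* is a point $p$ in the relative interior of a facet with normal $a\in\mathcal A$. It has *jump type* if the adjacent pieces differ at $p$. It has *kink type* if the facet is a kink facet and $\Phi(p)\ne\theta_0$.

By Lemma 2.2 and compactness of $[\theta_-,\theta_+]$, we can select from one fixed finite list

- $s_0$ points of jump type whose normals span $\mathbb R^{s_0}\times\{0\}$, and
- $s$ test points whose normals span $\mathbb R^s$, with $|\Phi(p)-\theta_0|\ge1/C$ at those of kink type.

Only these test points are used below.

**Proposition 3.1** *Fix $c,\alpha,\tau,\Omega$, a test point $p$ with normal $a$, and $w\in[J^{\delta-1},J^{-\delta}]$. Let $\omega:=\sqrt{w/J}$ for jump type and $\omega:=w\sqrt{w/J}$ for kink type. Then w.h.p. the set*

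$$\{a^\top Tx:x\in X_\Omega,\ Q(x)\le\textstyle\inf_{X_\Omega}Q+J^{-\delta}\omega\}$$

*is covered by $O(J^\delta)$ intervals of length $w$. The probability bound is uniform in all the fixed parameters.*

**Proof:** Put $b(x):=a^\top(Tx-\chi_0)$. Call $\sigma\in w\mathbb Z$ *active* if some $x$ in the above near-optimal set has $|b(x)-\sigma|\le w/2$. Only values $|\sigma|\le CJ^{-\delta}$ can be active, and there are at most $J$ of them. It suffices to count the active points in one residue class modulo $10w$. Within that class, the *windows*

$$U_\sigma:=\{x\in X_\Omega:|b(x)-\sigma|\le4w\}$$

are disjoint.

Fix an integer $\nu\ge2$. For a set $\Sigma$ of $\nu$ points of the class, let $E_\Sigma$ be the event that

$$\inf_{U_\sigma}Q<\inf\Big\{Q(x):x\in X_\Omega\setminus\bigcup_{\sigma'\in\Sigma}U_{\sigma'}\Big\}\qquad\text{for all }\sigma\in\Sigma.$$

These events are pairwise disjoint. Indeed, if $E_\Sigma$ and $E_{\Sigma'}$ both held, points $\sigma\in\Sigma\setminus\Sigma'$ and $\sigma'\in\Sigma'\setminus\Sigma$ would give both strict inequalities between $\inf_{U_\sigma}Q$ and $\inf_{U_{\sigma'}}Q$.

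We show that a small random change of the sample turns activity of all points of $\Sigma$ into the event $E_\Sigma$. Constants below may depend on $\nu$.

*The change of the sample.* Take a fixed small ball around $p$ that meets no other hyperplane of the arrangement. For jump type, make it so small that all values of $\Phi$ on one open side exceed all values on the other by at least $1/C$. For kink type, make it so small that $\Phi-\theta_0$ has constant sign and modulus at least $1/C$ on it.

Fix $d$ with $a^\top d=1$ and a small ball $Y$ about the origin in $a^\perp$. For an interval $I$ let

$$S(I):=\{\chi_0+p+y+td:y\in Y,\ t\in I\}.$$

For the intervals used below and for $x\in X_\Omega$, a point $z\in S(I)$ has $z-Tx$ in the ball around $p$. Its side of the facet is given by the sign of $t-b(x)$.

For each $\sigma\in\Sigma$ we define source sets and translations.

- *Jump type.* Let $\iota=\pm1$ indicate the side with the larger values. The source $S(\sigma+\iota[w,2w])$ is translated by $-3\iota wd$.
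- *Kink type.* Let $m_-\neq m_+$ be the slopes of $\Phi$ in direction $d$ on the two sides, and let $\iota:=\operatorname{sign}(m_+-m_-)$. The source $S(\sigma+[-3w,-2w])$ is translated by $\iota wd$, and the source $S(\sigma+[2w,3w])$ by $-\iota wd$.

Put $n:=\sqrt{Jw}\ge J^{\delta/2}$. Each scenario in a source is translated, independently, with probability $1/n$. Primes denote quantities of the changed sample.

By (A3), the expected number of scenarios moved from a source lies between $n/C$ and $Cn$. The two expectations belonging to one $\sigma$ of kink type differ by $O(nw)$, since the densities are uniformly Lipschitz. By the Chernoff bound, w.h.p. all these numbers are within $n^{2/3}$ of their expectations.

*The effect on the objective.* By (5) and (6), w.h.p. $M=\theta_0+o(1)$ uniformly on $\Omega$. By Proposition 2.1(ii), $\Phi<\theta_-/2$ on some ball. Hence there is a constant $\kappa>0$ such that, w.h.p., at least $2\kappa J$ scenarios have $\varphi_j<\theta_-/2$ throughout $\Omega$. We work on these events.

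Fix $x\in X_\Omega$ and interpolate linearly between the vectors $(\varphi_j(Tx))_j$ and $(\varphi_j'(Tx))_j$. Only $o(J)$ entries change, each by at most $C$. So the mean remains $\theta_0+o(1)$, and the fraction $\pi$ of entries above the mean remains at most $1-\kappa$.

Almost everywhere on this path, the derivative of the objective is a sum of the increments $(\varphi_j'-\varphi_j)/J$ with weights

$$1+\alpha\,\mathbf 1[D>\tau]\,\big(\mathbf 1[\varphi_j>M]-\pi\big).$$

Integration gives

$$Q'(x)-Q(x)=\frac1J\sum_j\lambda_j\big(\varphi_j'(Tx)-\varphi_j(Tx)\big),\qquad\kappa\le\lambda_j\le2. \tag{7}$$

For kink type, all moved scenarios remain on one and the same side of the mean. Their weights $\lambda_j$ are therefore equal.

Consider the contribution to (7) of the scenarios moved for one $\sigma$.

For jump type and $|b(x)-\sigma|\le w/2$, each moved scenario crosses to the cheaper side. The contribution is at most $-n/(CJ)=-\omega/C$. If $|b(x)-\sigma|>4w$, none crosses, and the contribution is $O(nw/J)=o(\omega)$.

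For kink type and $|b(x)-\sigma|\le w/2$, a move from the left source changes the cost by $\iota wm_-$, and a move from the right source by $-\iota wm_+$. These two changes add up to $-w|m_+-m_-|$. The two numbers of moves differ by $o(n)$, so the contribution is at most $-nw/(CJ)=-\omega/C$. If $|b(x)-\sigma|>4w$, both sources and their images lie on the same side of the facet. The two changes then cancel, and the contribution is $o(\omega)$.

Suppose now that all points of $\Sigma$ are active. Each of their windows contains a point with

$$Q'\le\inf_{X_\Omega}Q+J^{-\delta}\omega-\omega/C+o(\omega),$$

while $Q'\ge\inf_{X_\Omega}Q-o(\omega)$ outside these windows. Thus the changed sample lies in $E_\Sigma$. Writing $\mathbb P'$ for its law, we obtain

$$\mathbb P(\text{all points of }\Sigma\text{ are active})\le\mathbb P'(E_\Sigma)+O(J^{-\nu}). \tag{8}$$

*The change of measure.* The changed scenarios are independent with densities $g_j+k_j/n$. Here $\int k_j=0$ and $|k_j|\le C$. The support of $k_j$ has volume $O(w)$ and lies in a fixed compact set, on which $g_j\ge1/C$. The likelihood ratio $\Lambda$ of the whole sample therefore satisfies

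$$\mathbb E\Lambda^\nu=\prod_j\int\Big(1+\frac{k_j}{ng_j}\Big)^\nu g_j\le(1+Cw/n^2)^J\le C.$$

By Hölder's inequality, $\mathbb P'(E_\Sigma)\le C\,\mathbb P(E_\Sigma)^{1-1/\nu}$.

There are at most $J^\nu$ sets $\Sigma$, and their events are disjoint. Let $H$ be the number of active points in the class. Summing (8) and applying Hölder's inequality again gives

$$\mathbb E\binom H\nu\le C\,(J^\nu)^{1/\nu}\Big(\sum_\Sigma\mathbb P(E_\Sigma)\Big)^{1-1/\nu}+C\le CJ.$$

Hence $\mathbb P(H>J^\delta)=O(J^{1-\delta\nu})$. Since $\nu$ is arbitrary, the assertion follows. $\square$

Jumps and kinks localize the solutions at different rates, so we use boxes with two side lengths. Let $h_*$ be the smallest power of two that is at least $1/J$. A *level* is a power of two $h\in[h_*,J^{-\delta}]$. A *box of level $h$* is a dyadic box with side $h_u:=\max\{h^3,h_*\}$ in the coordinates $u$ and side $h$ in the coordinates $v$. Put

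$$e_h:=h^{3/2}J^{-1/2}.$$

**Corollary 3.2** *Fix $b>0$. W.h.p. the following holds simultaneously for all levels $h$ and all $\|c\|\le J$, $0\le\alpha\le1$, $0\le\tau\le J$. The set*

$$\{Tx:x\in X,\ Q(x)\le\textstyle\min_XQ+J^{b\delta}e_h\}$$

*meets at most $J^{O(\delta)}$ boxes of level $h$. The constant in the exponent depends on $b$.*

**Proof:** For a regular sample, rounding $(c,\alpha,\tau)$ to a grid of mesh $J^{-4}$ changes $Q$ by at most $J^{-2}\le e_h$. After increasing $b$ by one, it suffices to treat one of polynomially many grid points and one level.

Cover $TX$ by $O(J^{s\delta})$ cubes $\Omega$. A near-optimal point of $X$ is at least as close to optimal in its set $X_\Omega$. Apply Proposition 3.1 with $w_u:=J^{(2b+2)\delta}h_u$ at the test points of jump type and with $w_v:=J^{(2b+2)\delta}h$ at those of kink type. In both cases $J^{-\delta}\omega\ge J^{b\delta}e_h$. If the chosen width exceeds $J^{-\delta}$, the required cover is trivial.

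Intersecting the resulting slabs covers the near-optimal part of $\Omega$ by $J^{O(\delta)}$ sets. By the choice of normals, each has diameter $O(w_u)$ in $u$ and $O(w_v)$ in $v$. Each therefore meets $J^{O(\delta)}$ boxes. $\square$

## 4 Algorithmic Issues

Corollary 3.2 says that few nodes survive in a branch-and-bound search, provided its bounds have accuracy $J^{O(\delta)}e_h$. We now construct such bounds. They are valid for every sample; (A3) is used only to show that they are tight. Put $r:=\lceil1/\delta\rceil$.

**Lemma 4.1** *Let $G=G_{A,f}$ be one of the functions in (3), considered on a cube $[-CZ,CZ]^k$. After $JZ^{O(1)}\log^{O(1)}J$ operations of preprocessing, each of the following takes $Z^{O(1)}\log^{O(1)}J$ operations:*

*(i) evaluating $G(t)$, with any of its strict inequalities replaced by weak ones;*

*(ii) finding, for a subcube of side $h\in[1/J,CJ^{-\delta}]$, a polynomial $\tilde G$ of degree less than $r$ in each variable and a number $e$ such that $|G-\tilde G|\le e$ almost everywhere on the subcube.*

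*Under (A3), w.h.p. $e=O(J^{2\delta}\sqrt{h/J})$ for all subcubes.*

**Proof:** The case $k=0$ is trivial. Part (i) is a weighted orthogonal range query, for which range trees give the stated bounds [6].

For (ii) we use, in each coordinate, the dyadic grid and its translate by $1/3$. At mesh $2^{-l}$, the grid points of these two systems are at least $2^{-l}/3$ apart. Choose $l$ with $3h<2^{-l}\le6h$. The subcube then lies in a single cell of mesh $2^{-l}$ of one of the $2^k$ product grids. We preprocess all these grids and describe the procedure for one of them.

Let $\Pi_l$ be the $L^2$ projection onto functions of one variable that are polynomials of degree less than $r$ on each grid interval of length $2^{-l}$. These operators are uniformly bounded in the supremum norm. Put $\Delta_0:=\Pi_0$ and $\Delta_l:=\Pi_l-\Pi_{l-1}$. With $2^{-l_*}=h_*$, define

$$G_\lambda:=(\Delta_{\lambda_1}\otimes\dots\otimes\Delta_{\lambda_k})G,\qquad\lambda\in\{0,\dots,l_*\}^k.$$

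The function $G_\lambda$ is polynomial on each grid cell with sides $2^{-\lambda_i}$.

Each scenario contributes to $G$ a weighted product of step functions. For $l\ge1$, the operator $\Delta_l$ maps a step function to a function supported on the interval of length $2^{1-l}$ that contains the step. Thus each scenario affects $O(Z^k)$ cells of $G_\lambda$. Within the stated time we can compute all nonzero pieces of all $G_\lambda$ and store them in search trees.

Write each piece in monomials of coordinates scaled to its cell. Let $\|G_\lambda\|_*$ be the largest sum of absolute coefficients of a piece. This computable number lies between $\|G_\lambda\|_\infty$ and $C\|G_\lambda\|_\infty$.

On the cell containing the subcube, take

$$\tilde G:=\Pi_l^{\otimes k}G=\sum_{\max_i\lambda_i\le l}G_\lambda,$$

which requires one lookup per term. Let $n_*$ be the largest number of scenarios for which one given coordinate of $Az_j$ falls in one grid interval of length $h_*$. Since $\Pi_{l_*}$ changes a step function only on the interval containing its step, a valid error bound is

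$$e:=\sum_{\max_i\lambda_i>l}\|G_\lambda\|_*+C\,\frac{n_*}J\max_j|f(z_j)|. \tag{9}$$

It remains to estimate (9) under (A3). For a regular sample the last term is $O(J^{\delta-1}\log^2J)$.

Fix $\lambda$ with largest entry $\lambda_i>l$. Because $A$ has independent rows, $\mathbb EG$ is the integral over an orthant of a smooth, rapidly decaying function. All its derivatives are therefore uniformly bounded. Taylor's theorem in coordinate $i$ gives

$$\|\mathbb EG_\lambda\|_\infty\le C2^{-r\lambda_i}\le Ch^r\le C/J.$$

A coefficient of $G_\lambda$ is an average of independent variables $Y_j$ with $|Y_j|\le C|f(z_j)|$. Moreover, $Y_j$ vanishes unless $(Az_j)_i$ lies in a prescribed interval of length $O(h)$. So $\mathbb E|Y_j|^p\le C_ph$ for all $p\ge 2$, and (6) applies. For $Z\le J^\delta$ there are polynomially many coefficients. Summing over the $O(\log^kJ)$ vectors $\lambda$ proves the claim. $\square$

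Fix $d_0\in\operatorname{int}K$ such that $a^\top d_0\ne0$ for all $a\in\mathcal A$, and such that $(-d_0,1)$ is parallel to none of the exceptional hyperplanes in Lemma 2.3. By Proposition 2.1(ii), $R(\chi,\theta)$ is the limit of (3) along this direction. Lemma 4.1(i) therefore evaluates $R$, $M$ and $D$ exactly at any point. It also gives $\nabla R$ wherever $R$ is locally affine.

Preprocessing consists of Lemma 2.3, Lemma 4.1 for each function $G_{A,f}$, and sorting the numbers $a^\top z_j$ modulo $1$ for each $a\in\mathcal A$. The sorted lists let us count or list the scenario hyperplanes that meet a box.

Call a level *early* if $h^3>h_*$ and *late* otherwise. The *nodes* of an early level are its boxes. The nodes of a late level are the parts into which its boxes are cut by the scenario hyperplanes with normals in $\mathcal A_0$.

A point $\chi$ belongs to a node if $\chi-td_0$ lies in its interior for all small $t>0$. With this convention the nodes of each level form a partition, and the partitions are nested. Every node is described by boundedly many strict or weak linear inequalities, since its facet normals lie in $\pm\mathcal A$.

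**Lemma 4.2** *Let $\mathcal N\subset\Gamma$ be a node of level $h$, and let $\Theta$ be a nondegenerate interval of length at most $h$ within a strip. In $Z^{O(1)}\log^{O(1)}J$ operations one can find a polynomial $\tilde R$ of bounded degree and a number $e$ such that $|R-\tilde R|\le e$ on $\mathcal N\times\Theta$. Under (A3), w.h.p. $e\le J^{O(\delta)}e_h$ for all $\mathcal N$ and $\Theta$.*

**Proof:** Insert the polynomials of Lemma 4.1 into (3). On any set of diameter $O(h')$ within a strip, $1/J\le h'\le J^{-\delta}$, this gives polynomial approximations of $R$ and $\nabla R$. They are valid almost everywhere with a computable error $e(h')$. W.h.p. $e(h')\le J^{O(\delta)}\sqrt{h'/J}$.

Let $F$ be the approximation of $\nabla R$ on $\mathcal N\times\Theta$. Write $\xi=(u,y)$ with $y=(v,\theta)$, and fix an interior point $\xi_0=(u_0,y_0)$.

At a late level, $R$ is Lipschitz on the interior of $\mathcal N\times\Theta$ by (2). Set

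$$\tilde R(\xi):=R(\xi_0)+\int_0^1F(\xi_0+t(\xi-\xi_0))^\top(\xi-\xi_0)\,dt.$$

Integration along almost every segment from $\xi_0$ bounds the error by $Ch\,e(h)$.

At an early level, let $R_0$ approximate $R$ on the part of $\mathcal N\times\Theta$ where $\|y-y_0\|\le h^3$. This part has diameter $O(h^3)$. With $F_y$ denoting the $y$-components of $F$, set

$$\tilde R(u,y):=R_0(u,y_0)+\int_0^1F_y(u,y_0+t(y-y_0))^\top(y-y_0)\,dt.$$

By (2), $R(u,\cdot)$ is Lipschitz for almost every $u$. Fubini's theorem then bounds the error almost everywhere by $e(h^3)+Ch\,e(h)$.

In both cases the bound extends to all of $\mathcal N\times\Theta$, by continuity in $\theta$, Proposition 2.1(ii) and our convention on boundaries. Finally, $\sqrt{h^3/J}=h\sqrt{h/J}=e_h$. $\square$

We can now describe the algorithm for $P(c,\alpha,\tau)$. Put $\zeta:=J^{-1}$ if $s_0=s$, and $\zeta:=J^{-2}$ otherwise. Start with the nodes of the largest level that cover $TX$. The last level is the first one at which all sides of the boxes equal $h_*$. Every level visited satisfies $\zeta\le3e_h$.

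*Step 1 (bounding).* Let $\mathcal N$ be a current node, contained in the box $B$. Discard it if it does not meet $TX$.

Otherwise use (5) and the value of $M$ at the center of $B$ to find an interval $\Theta_B\subset[0,\infty)$ containing $M(B)$. Split $\Theta_B$ into intervals $\Theta_i$ as in Lemma 4.2, with polynomials $\tilde R_i$. The same lemma at $\theta=0$ gives a polynomial $\tilde M$ approximating $M$. Let $e$ be the largest of the errors. Consider

$$\inf\Big\{c^\top x+\theta+\alpha\big(\tilde R_i(Tx,\theta)-\tau\big)_+:\ x\in X,\ Tx\in\mathcal N,\ \theta\in\Theta_i\text{ for some }i,\ |\theta-\tilde M(Tx)|\le e\Big\}. \tag{10}$$

Every $x\in X$ with $Tx\in\mathcal N$ is feasible here, with $\theta=M(Tx)$. At any feasible point, $|\theta-M(Tx)|\le2e$. Since $R$ is $1$-Lipschitz in $\theta$, the objective in (10) differs from $Q(x)$ by at most $5e$.

For each $i$, testing whether a given value can be undercut is a semialgebraic problem of fixed format. By quantifier elimination [3] it takes $O(1)$ operations. Bisection thus yields a number $V(\mathcal N)$ within $\zeta$ of (10). It differs from the infimum of $Q$ over the node by at most $e(\mathcal N):=5e+\zeta$.

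*Step 2 (pruning and branching).* Let $U$ be the minimum of $V(\mathcal N)+e(\mathcal N)$ over the current nodes. Discard the nodes with $V(\mathcal N)-e(\mathcal N)>U+\zeta$. Unless this is the last level, replace the remaining nodes by their children and return to Step 1.

*Step 3 (enumeration).* For each box $B$ containing a surviving node, cut $B\times\Theta_B$ by the scenario hyperplanes and by the hyperplanes

$$a^\top(z_j-\chi)-N\theta\in\mathbb Z,\qquad a\in\mathcal A\cup\{0\}.$$

By Proposition 2.1(iii), $M$ and $R$ agree with affine functions $M_S$ and $R_S$ on each resulting open cell $S$. Compute these functions by exact evaluation at an interior point.

The set $X$ is a fixed finite union of polytopes $X_l$. For each $S$ and $l$, output the polytope

$$P:=\{x\in X_l:(Tx,M_S(Tx))\in\operatorname{cl}S\},$$

if it is nonempty, together with the affine functions

$$E_P(x):=c^\top x+M_S(Tx),\qquad D_P(x):=R_S(Tx,M_S(Tx)).$$

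**Proposition 4.3** *For every input, the list produced in Step 3 has the following properties.*

*(i) On each $P$ we have $Q_{\mathbb E}\le E_P$ and $Q_{\mathbb E}+Q_{\mathcal D}\le E_P+D_P$.*

*(ii) Every $x\in X$ with $Q(x)\le\min_XQ+\zeta$ lies in some $P$ with $E_P(x)=Q_{\mathbb E}(x)$ and $D_P(x)=Q_{\mathcal D}(x)$.*

*The number of operations is always polynomial in $J$, $Z$ and $\log(2+\|c\|)$. Under (A3), w.h.p. it is $J^{O(\delta)}$ simultaneously for all $\|c\|\le J$, $0\le\alpha\le1$, $0\le\tau\le J$.*

**Proof:** Let $\bar\varphi_j$ be the affine function that agrees with $\varphi_j$ on the projection of $S$. On $P$, the numbers $M_S(Tx)$ and $D_P(x)$ are the mean and the semideviation of the values $\bar\varphi_j(Tx)$. Lower semicontinuity gives $\varphi_j(Tx)\le\bar\varphi_j(Tx)$. The monotonicity of $M$ and $M+D$ now yields (i).

We always have $U\ge\min_XQ$. So the node of a point $x$ as in (ii) is never discarded. In its final box $B$, the points $Tx-td_0$, for small $t>0$, lie in one open cell of the scenario hyperplanes. Choose $S$ above that cell with $(Tx,M(Tx))\in\operatorname{cl}S$. By Proposition 2.1(ii), $\bar\varphi_j(Tx)=\varphi_j(Tx)$ for all $j$. This proves (ii).

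On any input there are only polynomially many boxes, hyperplanes and intervals. Each bisection has logarithmic length. This gives the general bound.

Now suppose that the sample is regular and that the bounds of Lemma 4.2 hold. Let $\bar e\le J^{O(\delta)}e_h$ be the largest value of $e(\mathcal N)$ at level $h$. The node of an optimal solution shows that $U\le\min_XQ+2\bar e$. Every surviving node therefore contains the image of a point with

$$Q\le\min_XQ+4\bar e+2\zeta.$$

By Corollary 3.2, w.h.p. these nodes lie in $J^{O(\delta)}$ boxes, for all the stated parameters at once. By (4), a box of a late level contains $\log^{O(1)}J$ nodes. Initially there are $J^{O(\delta)}$ nodes, each node has $\log^{O(1)}J$ children, and there are $O(\log J)$ levels. By (5), each node requires $O(\log^2J)$ intervals $\Theta_i$. Steps 1 and 2 thus take $J^{O(\delta)}$ operations.

In Step 3, the box has diameter $O(1/J)$ and $\Theta_B$ has length $O(J^{-1}\log^2J)$. By (4), only $O(\log^4J)$ distinct hyperplanes meet $B\times\Theta_B$, and they can be read off the sorted lists. Enumerating their cells in fixed dimension takes $\log^{O(1)}J$ operations. Evaluating the affine functions takes $J^{O(\delta)}$ operations. $\square$

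**Proof of Theorem 1.1:** Minimize $E_P+\alpha(D_P-\tau)_+$ over the listed polytopes. Each such problem is a linear program in fixed dimension and can be solved by enumerating vertices. Since

$$Q=\max\{Q_{\mathbb E},\ (1-\alpha)Q_{\mathbb E}+\alpha(Q_{\mathbb E}+Q_{\mathcal D})-\alpha\tau\},$$

Proposition 4.3(i) shows that this objective is at least $Q$ on $P$. By part (ii), it equals $Q$ at an optimal solution in some $P$. The point found is therefore optimal.

For a regular sample, preprocessing takes $J^{1+O(\delta)}$ operations. It remains to choose $\delta$ small enough. $\square$

**Proof of Theorem 1.2:** For (i) we take $\tau=0$ and bisect the weights, as in sandwich approximation of concave functions [22]. Start with $[0,1]$. Let $x',x''$ be the computed solutions at the ends of an interval $[\alpha',\alpha'']$. Bisect the interval if

$$(\alpha''-\alpha')\big(Q_{\mathcal D}(x')-Q_{\mathcal D}(x'')\big)>\zeta.$$

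The semideviation of an optimal solution is nonincreasing in the weight, and it lies in $[0,CZ]$. Hence at most $\min\{2^i,CZ2^{-i}/\zeta\}$ intervals of length $2^{-i}$ are bisected. In total we solve $O(\sqrt{Z/\zeta})=O(J\sqrt Z)$ problems.

Let $x$ be optimal for a weight $\alpha$ inside a final interval. Writing $Q_\alpha$ for the objective of (1), we have

$$Q_{\alpha'}(x)\le Q_{\alpha'}(x')+(\alpha-\alpha')\big(Q_{\mathcal D}(x')-Q_{\mathcal D}(x)\big)\le Q_{\alpha'}(x')+\zeta.$$

So Proposition 4.3(ii) applies to $x$ and the list computed for $\alpha'$. The optimal value function is therefore the lower envelope of the lines $\alpha\mapsto E_P(x)+\alpha D_P(x)$, taken over all vertices $x$ of all listed polytopes. By Proposition 4.3(i), a vertex attaining the envelope is optimal. W.h.p. there are $J^{1+O(\delta)}$ lines, and their envelope is found by a planar convex hull computation.

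For (ii), let $x$ be efficient. It is optimal for $P(c,1,\tau)$ with $\tau=Q_{\mathcal D}(x)$. Indeed, a point with smaller objective value would have smaller values of both $Q_{\mathbb E}$ and $Q_{\mathbb E}+Q_{\mathcal D}$. Hence $x$ is within $\zeta$ of optimality at the nearest point $\tau$ of a grid of mesh $\zeta$ in $[0,CZ]$.

Run the algorithm for these $O(Z/\zeta)$ thresholds, and map each listed polytope into the plane by $(E_P,E_P+D_P)$. By Proposition 4.3(ii), the resulting polygons contain the efficient frontier. By part (i), each of their points is weakly dominated by the outcome of a feasible decision. By compactness and lower semicontinuity, it is then weakly dominated by an efficient outcome.

The frontier is thus the set of nondominated points of the union of these polygons. The lower envelope of $n$ segments can be computed in $O(n\log n)$ operations [14]. We apply this to the edges of the polygons and then sweep from left to right, retaining the nondominated parts. W.h.p. the total work is $J^{O(\delta)}/\zeta$. This is at most $J^{2+O(\delta)}$ in general, and $J^{1+O(\delta)}$ if $q'=0$, by Lemma 2.2.

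On the exceptional event, both algorithms take a number of operations polynomial in $J$ and $Z$. Every moment of $Z$ is $O(J)$, and the event has probability $O(J^{-p})$ for every $p$. By the Cauchy-Schwarz inequality, its contribution to the expected work is $O(1)$. Choosing $\delta$ small enough completes the proof. $\square$

**Remark 4.4** *Without an assumption on the scenarios, even one problem (1) is as hard as finding a clique.* We use the reduction for the depth of boxes, cf. [10]. Let $X=[0,1]^k$, $c=0$ and $Tx=(x,-x)$, and take

$$\Phi(t)=\min\{y\in\mathbb Z_+:y\ge t_i\text{ for all }i\}.$$

This function has the required form, with cost-free slack variables. A scenario $z=(\underline x,-\overline x)$ with $\underline x,\overline x\in[0,1]^k$ costs $0$ if $\underline x\le x\le\overline x$, and $1$ otherwise.

Given a graph on $\{1,\dots,n\}$, create a scenario for each $i<i'$ and each ordered pair of adjacent vertices $(v,v')$. Its box requires $x_i=v/n$ and $x_{i'}=v'/n$ and leaves the other coordinates free. Then $J\le k^2n^2$, and some $x$ lies in $\binom k2$ boxes exactly if the graph has a $k$-clique.

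If $\pi$ is the fraction of boxes missed by $x$, the objective is $\pi+\alpha\pi(1-\pi)$, which is strictly increasing in $\pi$. So an $O(J^b)$ algorithm for (1) finds $k$-cliques in time $O(n^{2b})$. In the Turing model, an exponent $b$ independent of $k$ would contradict the exponential time hypothesis [11].

**Remark 4.5** Our results are asymptotic in $J$. The constants grow rapidly with the dimensions and with $1/\varepsilon$, and we make no claim about practical running times. The proofs use that only the right-hand sides are random and that recourse costs are nonnegative. We do not know whether the exponent $2$ in Theorem 1.2(ii) can be lowered.
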